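# Dykstra's Algorithm and Bregman's Optimization Method Beyond Polyhedral Domains

Claude

*Autonomous unpublished manuscript*

Let $f$ be a Legendre function on $R^n$ which is continuous and strictly convex on a closed domain $K$, and whose Bregman distance $D_f$ has bounded level sets in its second argument. The classical treatment of boundary solutions also requires that $D_f(x,x^k)\to0$ whenever $x^k\to x$. For compact $K$ this holds only on polytopes. We replace this axiom by an elementary condition on $K$, the *parallelogram property*. Dykstra's algorithm with Bregman projections solves a consistent problem, in any order that repeats all the constraints $C_i$, if each of the sets $K,C_1,\dots,C_m$ has this property or has a feasible point in its relative interior. Conversely, if $K$ lacks the property, then there is an everywhere finite Bregman function $g$ such that Bregman's cyclic row-action method for $f\oplus f\oplus g$ diverges on a consistent linear system. Among the functions considered, this determines the largest class which contains the classical Bregman functions, is closed under direct sums, and guarantees convergence.

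*Keywords:* Bregman function, Dykstra's algorithm, row-action method, Opial property

*Mathematics Subject Classification:* 90C25, 52A20, 65K05

## 1. Introduction

Bregman's method [7] minimizes a convex function $f$ under linear constraints by treating one constraint at a time. Dykstra's algorithm [12, 6] does the same for the Euclidean distance and general convex sets. Censor and Reich [11] combined the two. Bauschke and Lewis [4] proved convergence of the combined method when some feasible point is interior to $\operatorname{dom}f$ and $f$ is co-finite with a continuous positive definite Hessian. Related results follow from the framework of Tseng [18].

Bregman, Censor and Reich [8] allowed the whole feasible set to lie on the boundary of $\operatorname{dom}f$. They assumed that every non-polyhedral constraint set has a feasible point in its relative interior. They also used the following axiom, which belongs to the definition of a Bregman function [7, 10]. We keep their label for it.

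**D3** If $x^k\in\operatorname{int}(\operatorname{dom}f)$ and $x^k\to x$, then $D_f(x,x^k)\to0$.

This axiom is much stronger than it looks. Pauwels [15] showed that a continuous Legendre function with compact domain satisfies **D3** if and only if the domain is a polytope, and he concluded that other domains call for different arguments. Even the function $-\sqrt{1-\|x\|^2}$ on a disc is excluded.

We determine what should replace **D3**. A closed convex set $S$ has the *parallelogram property* if, for all $x,y\in S$ and $\theta\in(0,1)$,

$$x+\theta(y-x)+\theta(z-x)\in S\quad\text{for all } z\in S \text{ sufficiently close to } x. \tag{1.1}$$

For $\theta\le\frac12$ this follows from convexity. Polyhedra, strictly convex sets and sublevel sets of convex polynomials have the property, and so do their finite products and intersections. Non-polyhedral cones do not.

Call a function *admissible* if it satisfies the remaining assumptions of [8], which are listed in Section 2. Our results are as follows.

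1. If $f$ is admissible and its domain has the parallelogram property, then the convergence theorem of [8] holds without **D3**. The constraints may be taken in any order in which each recurs infinitely often. Constraint sets with the parallelogram property need no relative interior condition (Theorem 3.1).

2. If the domain lacks the property, then for *every* admissible $f$ on it, Bregman's original cyclic method diverges on some consistent system of linear equations. Here the objective is $f(x)+f(x')+g(w)$, with a suitable everywhere finite Bregman function $g$ (Theorem 4.1).

3. For admissible $f$, the parallelogram property of the domain is equivalent to an Opial property of $D_f$. It is also equivalent to the convergence of all Fejér sequences for $f\oplus f$ (Theorem 4.3).

The proof in [8] shows that the dual values rise to the optimal value. Without **D3** that argument cannot be repaired: we obtain problems in which the iterates converge to the solution while the dual values stay bounded away from the optimum.

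Section 2 contains the algorithm and the basic inequality. Section 3 proves convergence, and Section 4 proves the converse statements. Section 5 compares the results with earlier work.

Our terminology is that of Rockafellar [17]. A *Legendre* function is a closed proper convex function which is essentially smooth and is strictly convex on the interior of its domain. We write $(f\oplus g)(x,w)=f(x)+g(w)$ and $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$.

## 2. The algorithm and the parallelogram property

A convex function $f$ on $R^n$ with domain $K$ is *admissible* if the following hold.

**A1** $K$ is closed with nonempty interior, and $f$ is continuous and strictly convex on $K$.

**A2** $f$ is Legendre.

**A3** The set $\{x\in\operatorname{int}K\mid D_f(y,x)\le\alpha\}$ is bounded for all $y\in K$ and $\alpha\in R$.

Direct sums of admissible functions are admissible. An everywhere finite admissible function satisfies **D3**. For a convex function $\psi$ put
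$$J_\psi(x,y)=\psi(x)+\psi(y)-2\psi\big(\tfrac{x+y}2\big).$$
The subgradient inequality at the midpoint gives

$$\psi(y)-\psi(x)-\langle z,y-x\rangle\ge J_\psi(x,y)\quad\text{for } z\in\partial\psi(x). \tag{2.1}$$

For admissible $f$, the function $J_f$ is continuous on $K\times K$ and positive off the diagonal. This makes the axiom **D2** of [8] unnecessary.

Given $x^0\in\operatorname{int}K$ and closed convex sets $C_1,\dots,C_m$, consider the problem

$$\min D_f(x,x^0),\qquad x\in Q=K\cap C_1\cap\dots\cap C_m. \tag{2.2}$$

We call it *consistent* if $Q\ne\emptyset$ and each $C_i$ meets $\operatorname{int}K$. It then has a unique solution, because $D_f(\cdot,x^0)$ is strictly convex with compact level sets. When $\nabla f(x^0)=0$, the solution minimizes $f$ on $Q$.

**Algorithm 2.1** ([8, 11]).

1. **Initialization:** Start at $x^0$, with $a_1^0=\dots=a_m^0=0$.
2. **Iterative step:** For $i=i_k$, let $x^{k+1}$ minimize $D_f(x,x^k)-\langle a_i^k,x\rangle$ over $C_i\cap K$. Set
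$$a_i^{k+1}=a_i^k+\nabla f(x^k)-\nabla f(x^{k+1}),$$
and leave the other vectors $a_j^k$ unchanged.
3. **Control:** The sequence $\{i_k\}$ is *repetitive*, that is, it takes each value $1,\dots,m$ infinitely often.

Let $x_i^k$ be the latest of $x^1,\dots,x^k$ produced by the set $C_i$, and put $s_i^k(y)=\langle a_i^k,x_i^k-y\rangle$. Before $C_i$ is first used, put $s_i^k=0$. The next lemma restates calculations from [8] which do not involve **D3**.

**Lemma 2.2.** *Let $f$ be admissible and let* (2.2) *be consistent. Then the algorithm is well defined, $x^k\in\operatorname{int}K$, and $s_i^k\ge0$ on $C_i$. There are numbers $\varphi_k$, with $\varphi_0=0$ and $\varphi_{k+1}-\varphi_k\ge D_f(x^{k+1},x^k)$, such that*

$$D_f(y,x^k)+\sum_{i=1}^m s_i^k(y)=D_f(y,x^0)-\varphi_k\quad\text{for all } y\in K. \tag{2.3}$$

**Proof.** Argue by induction, with $i=i_k$. The step minimizes $D_f(\cdot,x^k)+s_i^k$ on $C_i\cap K$. Since $s_i^k\ge0$ there, a unique minimizer exists. Since $C_i$ meets $\operatorname{int}K$, the sum rule and **A2** show that $x^{k+1}\in\operatorname{int}K$ and that $a_i^{k+1}$ is normal to $C_i$ at $x^{k+1}$ [17, Theorems 23.8 and 26.1]. Hence $s_i^{k+1}\ge0$ on $C_i$.

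By the update rule, the function
$$D_f(\cdot,x^k)+s_i^k-D_f(\cdot,x^{k+1})-s_i^{k+1}$$
is constant on $K$. Define $\varphi_{k+1}-\varphi_k$ to be this constant. Evaluation at $x^{k+1}$ shows that it equals $D_f(x^{k+1},x^k)+s_i^k(x^{k+1})$. □

The numbers $\varphi_k$ are the dual values. If $C_{i_k}$ is a hyperplane, then $x^{k+1}$ is the unique point of $C_{i_k}\cap\operatorname{int}K$ for which $\nabla f(x^{k+1})-\nabla f(x^k)$ is normal to that hyperplane. This is Bregman's row-action step.

**Proposition 2.3.**

(i) *The parallelogram property is preserved by affine preimages, finite intersections and finite products.*

(ii) *It holds for polyhedra, for closed convex sets whose relative boundary contains no segment, and for the sets $\{q\le0\}$ with $q$ convex and real analytic on $R^n$.*

(iii) *A closed convex cone has the property only if it is polyhedral.*

**Proof.** Part (i) is immediate from (1.1).

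For (ii), note that (1.1) holds if $x=y$ or if $x+\theta(y-x)\in\operatorname{ri}S$. This settles the second class. That class contains half-lines, so (i) gives all polyhedra.

Now let $S=\{q\le0\}$. If $q(x+\theta(y-x))<0$, then (1.1) follows by continuity. Otherwise $q$ vanishes on $[x,y]$, and by analyticity on $x+R(y-x)$. Then $q$ is invariant under translations along $y-x$ [17, Corollary 8.6.1]. Its value at the point in (1.1) is therefore $q(x+\theta(z-x))\le0$.

For (iii), part (i) lets us remove the lineality space and assume that the cone $S$ is pointed. Taking $y=0$ and $\theta=\frac23$ gives $2z-x\in S$ for all $z\in S$ near $x$. If such a $z$ lies on an extreme ray, then $x$ lies on the same ray. So the unit vectors on extreme rays have no accumulation point, and there are finitely many of them. □

The following lemma takes the place of **D3**. It applies to the domain and to the constraint sets alike.

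**Lemma 2.4.** *Let $\psi$ be convex and continuous on a closed convex set $S$. Let $E_t=\psi-\ell_t$, where the $\ell_t$ are affine, $E_t\ge0$ on $S$, and $E_t(z^t)=0$ at points $z^t\in S$ with $z^t\to x$. Suppose that $\{E_t(\bar y)\}$ is bounded for some $\bar y\in S$. If $S$ has the parallelogram property, or if $\bar y\in\operatorname{ri}S$, then*
$$\liminf_{t\to\infty}\,[E_t(y)-E_t(x)]\ge J_\psi(x,y)\quad\text{for all } y\in S.$$

**Proof.** We have
$$E_t(y)-E_t(x)=2\big[E_t\big(\tfrac{x+y}2\big)-E_t(x)\big]+J_\psi(x,y).$$
It therefore suffices to show that the lower limit is nonnegative for every $y\in S$.

Suppose first that $\bar y\in\operatorname{ri}S$. For small $u$ parallel to $\operatorname{aff}S$,
$$\ell_t(\bar y+u)-\ell_t(\bar y)\le\psi(\bar y+u)-\psi(\bar y)+E_t(\bar y).$$
Thus the $\ell_t$ have a common Lipschitz constant on $\operatorname{aff}S$. Hence $E_t(x)=E_t(x)-E_t(z^t)\to0$, which is enough.

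Suppose next that $S$ has the parallelogram property, and fix $\theta\in(\frac12,1)$. For large $t$ the point $w^t=\theta y+\theta z^t-(2\theta-1)x$ lies in $S$. Consequently
$$0\le E_t(w^t)=\theta E_t(y)-(2\theta-1)E_t(x)+\big[\psi(w^t)-\theta\psi(y)-\theta\psi(z^t)+(2\theta-1)\psi(x)\big].$$
The bracket tends to $\psi(\theta y+(1-\theta)x)-\theta\psi(y)-(1-\theta)\psi(x)\le0$. Therefore
$$(2\theta-1)E_t(x)\le\theta E_t(y)+o(1).$$
The choice $y=\bar y$ shows that $B=\sup_tE_t(x)$ is finite. For general $y$ we obtain
$$\liminf_{t\to\infty}\,[E_t(y)-E_t(x)]\ge-(1-\theta)B/\theta.$$
Now let $\theta\to1$. □

## 3. Convergence

**Theorem 3.1.** *Let $f$ be admissible and let* (2.2) *be consistent. Suppose that each of the sets $K,C_1,\dots,C_m$ has the parallelogram property or contains a point of $Q$ in its relative interior. Then, for every repetitive control, Algorithm* 2.1 *converges to the solution of* (2.2).

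**Proof.** There are four steps.

**Step 1.** Let $\bar y\in Q$. All terms on the left of (2.3) are nonnegative at $\bar y$. Hence each of them, and also $\varphi_k$, is at most $D_f(\bar y,x^0)$. By **A3**, the sequence $\{x^k\}$ is bounded. The increasing sequence $\{\varphi_k\}$ converges, so $D_f(x^{k+1},x^k)\to0$. By (2.1) and compactness,

$$x^{k+1}-x^k\to0. \tag{3.1}$$

**Step 2.** For $I\subseteq\{1,\dots,m\}$ put
$$V_k^I=D_f(\cdot,x^k)+\sum_{i\in I}s_i^k,\qquad Q_I=K\cap\bigcap_{i\in I}C_i.$$
Suppose that $x^{k_t}\to x$ and that $x_i^{k_t}\to x$ for every $i\in I$. Then $x\in Q_I$. Apply Lemma 2.4 with $(S,\psi)=(K,f)$, and with $(S,\psi)=(C_i,0)$ for each $i\in I$. The required bounds come from Step 1. Adding the results gives

$$\liminf_{t\to\infty}\,[V_{k_t}^I(y)-V_{k_t}^I(x)]\ge J_f(x,y)\quad\text{for all } y\in Q_I. \tag{3.2}$$

**Step 3.** We use induction on the number of indices involved, a device familiar from Amemiya and Ando [1]. The claim is this: *if $k_t\to\infty$, $l_t\ge k_t$, and at most $r$ distinct indices occur among $i_{k_t},\dots,i_{l_t-1}$, then $x^{l_t}-x^{k_t}\to0$.*

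The claim is trivial for $r=0$. Suppose that it holds for $r-1$ and fails for $r$. Passing to a subsequence, we may assume that $x^{k_t}\to x$, that $x^{l_t}\to x'\ne x$, and that the indices which occur form a fixed set $I$ of $r$ elements.

Let $k'_t\le l_t$ be the least integer for which $i_{k_t},\dots,i_{k'_t-1}$ exhaust $I$. For $i\in I$ we have $x_i^{k'_t}=x^{j+1}$ with $k_t\le j<k'_t$. The steps leading from $x^{k_t}$ to $x^j$ use at most $r-1$ indices. The induction hypothesis and (3.1) thus give $x_i^{k'_t}\to x$. Since $x^{k'_t}$ is one of these points, $x^{k'_t}\to x$ as well.

Likewise, the steps leading from $x_i^{l_t}$ to $x^{l_t}$ use only indices in $I\setminus\{i\}$. Hence $x_i^{l_t}\to x'$ for $i\in I$. So Step 2 applies to both $\{k'_t\}$ and $\{l_t\}$, and $x,x'\in Q_I$.

The functions $s_i^k$ with $i\notin I$ do not change between $k'_t$ and $l_t$. By (2.3), the difference $V^I_{k'_t}-V^I_{l_t}$ is constant on $K$. Therefore
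$$[V^I_{k'_t}(x')-V^I_{k'_t}(x)]+[V^I_{l_t}(x)-V^I_{l_t}(x')]=0.$$
By (3.2), the lower limit of the left side is at least $2J_f(x,x')>0$. This contradiction proves the claim.

**Step 4.** For $r=m$ the claim says that $\{x^k\}$ is a Cauchy sequence. Let $x$ be its limit. Since the control is repetitive, $x_i^k\to x$ for all $i$, and so $x\in Q$. Now (2.3) and (3.2), with $I=\{1,\dots,m\}$, give
$$D_f(y,x^0)-D_f(x,x^0)\ge J_f(x,y)\ge0\quad\text{for all } y\in Q.$$
Thus $x$ solves (2.2). □

## 4. Divergence and the characterization

**Theorem 4.1.** *Let $f$ be admissible on $R^n$, and let $C\subseteq R^n$ be closed and convex. In each case below there are an everywhere finite admissible function $g$ on some $R^N$ and a consistent problem of the form* (2.2) *on which Algorithm* 2.1, *with cyclic control, behaves as stated.*

(i) *Suppose that $\operatorname{dom}f$ lacks the parallelogram property. Then the function is $f\oplus f\oplus g$, the constraints are hyperplanes, and the iterates do not converge.*

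(ii) *Suppose that $C$ lacks the parallelogram property. Then the function is $\frac12\|\cdot\|^2\oplus g$ on $R^{2n}\times R^N$, the constraints are $C\times C\times R^N$ and hyperplanes, and the iterates do not converge.*

(iii) *Suppose that $f$ violates* **D3**. *Then the function is $f\oplus f\oplus g$, the constraints are hyperplanes, and $\lim\varphi_k$ is smaller than the optimal value.*

The idea is to let two copies of one problem pass a positive duality gap back and forth, and to choose $g$ so that the algorithm follows this exchange. Convex interpolation has been used to build counterexamples for other algorithms by Bolte and Pauwels [5]. We need the following version of it.

**Lemma 4.2.** *Let $(q_k,q_k^*,t_k)\in R^N\times R^N\times R$, $k=1,2,\dots$, converge to $(q_\infty,q_\infty^*,t_\infty)=(0,0,0)$. Suppose that*

$$t_j>t_k+\langle q_k^*,q_j-q_k\rangle\quad\text{for all distinct } j,k\in\{1,2,\dots,\infty\}. \tag{4.1}$$

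*Then there is an everywhere finite admissible $g$ with $\nabla g(q_k^*)=q_k$ for all $k$.*

**Proof.** For a fixed finite $k$, the differences between the two sides of (4.1) have a positive infimum over $j\ne k$. Hence there is $\varepsilon_k\in(0,1/k)$ such that
$$\psi_k(q)=t_k+\langle q_k^*,q-q_k\rangle+\varepsilon_k\|q-q_k\|^2$$
satisfies $\psi_k(q_j)\le t_j$ for all $j$. Put
$$\psi_\infty(q)=\sum_{l\ge1}\eta_l\,(\|q\|-1/l)_+^2.$$
Here $\eta_l\in(0,2^{-l})$ is so small that the $l$-th term is at most $2^{-l}t_j$ at each $q_j$. This is possible because $t_j>0$ for finite $j$, and only finitely many $q_j$ have norm greater than $1/l$. The function $\psi_\infty$ is strictly convex and co-finite.

Since $\psi_k(q)\to0\le\psi_\infty(q)$, the supremum $\Psi_1=\sup_{1\le k\le\infty}\psi_k$ is attained at every point. So $\Psi_1$ is finite, co-finite and strictly convex, and $q_k^*\in\partial\Psi_1(q_k)$.

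The data $(q_k^*,q_k,\langle q_k^*,q_k\rangle-t_k)$ also satisfy the hypothesis. Applying the same construction to them and taking the conjugate gives a finite, co-finite function $\Psi_2$ such that $\Psi_2^*$ is strictly convex and $q_k^*\in\partial\Psi_2(q_k)$.

Let $\Psi$ be the proximal average of $\Psi_1$ and $\Psi_2$. We use three facts from [3]: its proximal mapping is the mean of their proximal mappings, its domain is the mean of their domains, and its conjugate is the proximal average of their conjugates. Thus $\Psi$ and $\Psi^*$ are finite. Both proximal mappings send $q_k+q_k^*$ to $q_k$, so $q_k^*\in\partial\Psi(q_k)$.

Take distinct pairs $(q,q^*)$ and $(p,p^*)$ in the graph of $\partial\Psi$. Then $u=(q+q^*)-(p+p^*)\ne0$. With $b_i=\operatorname{prox}_{\Psi_i}(q+q^*)-\operatorname{prox}_{\Psi_i}(p+p^*)$, we have
$$\langle q-p,q^*-p^*\rangle=\tfrac12\langle b_1,u-b_1\rangle+\tfrac12\langle b_2,u-b_2\rangle+\tfrac14\|b_1-b_2\|^2.$$
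All three terms are nonnegative. By strict convexity of $\Psi_1$ and $\Psi_2^*$, the first vanishes only if $b_1=0$, and the second only if $b_2=u$. The sum is therefore positive, so $\partial\Psi$ is single-valued and injective.

It follows that $g=\Psi^*$ is differentiable and strictly convex, with $\nabla g(q_k^*)=q_k$. Finally,
$$D_g(y,x)=g(y)+\Psi(\nabla g(x))-\langle y,\nabla g(x)\rangle.$$
Since $\Psi$ is co-finite, a bound on this quantity bounds $\nabla g(x)$, and hence $x=\nabla\Psi(\nabla g(x))$. This is **A3**. □

**Proof of Theorem 4.1.** We treat the three cases together, in seven steps.

**Step 1. The dual function.** In cases (i) and (iii) we shall take $h=D_f(\cdot,q)$ for some $q\in\operatorname{int}(\operatorname{dom}f)$. In case (ii), $h$ will equal $\frac12\|\cdot-y\|^2$ on $C$, for some $y$, and $+\infty$ elsewhere. In all cases $h$ is nonnegative, continuous and strictly convex on the closed set $S=\operatorname{dom}h$, with bounded level sets. So $h^*$ is essentially smooth and $0\in\operatorname{int}(\operatorname{dom}h^*)$ [17, Theorem 26.3 and Corollary 14.2.2].

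Let $L$ be a subspace which meets $S$, and let $\hat x$ minimize $h$ on $L$. Define
$$e(z)=h^*(z)+h(\hat x)\ \ (z\in L^\perp),\qquad U=L^\perp\cap\operatorname{int}(\operatorname{dom}h^*),\qquad x(z)=\nabla h^*(z)\ \ (z\in U).$$
The function $e$ is closed and convex on $L^\perp$. It is $C^1$ on $U$ and has no subgradients outside $U$. Its gradient is the orthogonal projection of $x(z)$ onto $L^\perp$. Fenchel duality [17, Corollary 31.4.2] gives $\inf_Ue=0$. From (2.1) and the identity $h^*(z)=\langle z,x(z)\rangle-h(x(z))$ we obtain, for $z,z'\in U$,

$$e(z)\ge J_h(\hat x,x(z)),\qquad e(z)-e(z')-\langle\nabla e(z'),z-z'\rangle\ge J_h(x(z),x(z')). \tag{4.2}$$

**Step 2. A sequence with small gradients and a positive gap.** We choose $h$, $L$, points $z_j\in U$ $(j\ge0)$ and numbers $0<\rho_0<\rho_1<2\rho_0$ such that

$$\nabla e(z_j)\to0,\qquad e(z_j)>\rho_1. \tag{4.3}$$

In case (iii), after a translation, there are interior points $x_j\to0$ with $D_f(0,x_j)\ge\rho>0$. Take any $q$, and put $L=\{0\}$ and $z_j=\nabla h(x_j)$. Then $e(z_j)=D_f(0,x_j)$ and $\nabla e(z_j)=x_j$. Any numbers $\rho/2<\rho_0<\rho_1<\rho$ will do.

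In cases (i) and (ii), translate $S$ so that (1.1) fails at $x=0$. There are then $y\in S$, $\theta\in(0,1)$ and points $p_j\to0$ of $S$ with $\theta(y+p_j)\notin S$. Necessarily $y\ne0$. Since $S$ is closed, we may take $p_j\in\operatorname{ri}S$. Let $L=Ry$, and fix $\sigma\in(\theta,1)$.

We first arrange that $\hat x=\mu y$ with $\mu>\theta$. In case (ii) we use this $y$ in the definition of $h$, so that $\mu=1$. In case (i), let $q=(1-\varepsilon)y+\varepsilon q_0$ with $q_0\in\operatorname{int}S$. Convexity gives
$$(1-\varepsilon)(1-\theta)\langle\nabla f(q),y\rangle\ge f(q)-f((1-\varepsilon)\theta y+\varepsilon q_0).$$
By continuity and strict convexity,
$$\liminf_{\varepsilon\to0}\langle\nabla f(q),y\rangle\ge\frac{f(y)-f(\theta y)}{1-\theta}>\frac{f(\sigma y)-f(\theta y)}{\sigma-\theta}.$$
For small $\varepsilon$ we therefore have $h(\sigma y)<h(\theta y)$, which forces $\mu>\theta$.

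Let $x_j=\sigma p_j+\tau_jy$ minimize $h$ on the line $\sigma p_j+L$. The convex set $\{(a,b)\mid ap_j+by\in S\}$ contains $(0,0)$, $(1,0)$, $(0,1)$ and $(\sigma,\tau_j)$. If $\tau_j\ge\theta$, it would also contain $(\theta,\theta)$. Hence $\tau_j<\theta$. The $x_j$ are bounded, because $h(x_j)\le h(\sigma p_j)$. Along a subsequence, $x_j\to x'\in L\cap S$, and $x'\ne\hat x$.

The line $\sigma p_j+L$ meets $\operatorname{ri}S$, so there is $z_j\in\partial h(x_j)\cap L^\perp$. Then $z_j\in U$, $x(z_j)=x_j$ and $\nabla e(z_j)\to0$. Moreover,
$$(1-\sigma)\langle z_j,p_j\rangle=\langle z_j,p_j-x_j\rangle\le h(p_j).$$
Thus the numbers $e(z_j)=\sigma\langle z_j,p_j\rangle-h(x_j)+h(\hat x)$ are bounded. We may assume that $e(z_j)\to\rho$. By (4.2), $\rho\ge J_h(\hat x,x')>0$. Choose $\rho/2<\rho_0<\rho_1<\rho$ with

$$\rho-\rho_0<J_h(\hat x,x'). \tag{4.4}$$

Discarding finitely many terms gives (4.3).

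**Step 3. A path which exchanges the gap.** For $z\in U$ and $\tau\ge0$, let $z_\tau=\operatorname{prox}_{\tau e}(z)\in U$, so that $z-z_\tau=\tau\nabla e(z_\tau)$. This point depends continuously on $\tau$ and $z$. Monotonicity of $\nabla e$ gives $\|\nabla e(z_\tau)\|\le\|\nabla e(z)\|$. For $w\in U$ and $\tau>0$,
$$e(z_\tau)+\tfrac\tau2\|\nabla e(z_\tau)\|^2\le e(w)+\tfrac1{2\tau}\|w-z\|^2.$$
Hence $e(z_\tau)\to0$ and $\nabla e(z_\tau)\to0$ as $\tau\to\infty$, uniformly for $z$ in compact sets.

If $e(z)>0$, then $\nabla e(z_\tau)\ne0$, so the points $z_\tau$ are distinct. Comparing the minimization problems which define them shows that $e(z_\tau)$ decreases strictly. We can therefore parametrize the curve issuing from $z_j$ as $\gamma_j:(0,e(z_j)]\to U$, with $e(\gamma_j(t))=t$. By (4.2),

$$J_h(x(z_j),x(\gamma_j(t)))\le e(z_j)-t. \tag{4.5}$$

For $j\ge1$, apply $\operatorname{prox}_{\tau e}$, with $\tau$ large, to the segment $[z_{j-1},z_{j+1}]$. This gives a *bridge* from $\gamma_{j-1}$ to $\gamma_{j+1}$ on which $e\le\min\{1/j,\rho_0/2\}$ and $\|\nabla e\|\le1/j$.

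Let $\kappa$ be continuous and strictly decreasing on $[1,\infty)$, with $\kappa(1)=\rho_1$ and limit $\rho_0$. We define a path in $U\times U$. For $t\in[j,j+1]$, one component $z(t)$ is *free*: the first if $j$ is odd, the second if $j$ is even. It starts at $\gamma_{j-1}(\kappa(j)/2)$, descends along $\gamma_{j-1}$, crosses the bridge, and ascends along $\gamma_{j+1}$ to $\gamma_{j+1}(\kappa(j+1)/2)$. The other component is
$$\tilde z(t)=\gamma_j\big(\kappa(t)-e(z(t))\big).$$
This is defined because $0\le e(z(t))\le\rho_1/2<\rho_0$. The pieces match at the integers.

For $\zeta=(z,z')\in U\times U$, write
$$\mathcal E(\zeta)=e(z)+e(z'),\qquad X(\zeta)=(x(z),x(z')).$$
Along the path, $\mathcal E=\kappa(t)$ and $\nabla\mathcal E\to0$. Mark a time $t_j\in[j,j+1]$ at which the free component is on the bridge. By (4.2) and (4.5),

$$J_h(\hat x,x(z(t_j)))\le\frac1j,\qquad J_h(x(z_j),x(\tilde z(t_j)))\le e(z_j)-\rho_0+\frac1j. \tag{4.6}$$

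In cases (i) and (ii), *$X$ has no limit along the marked points.* Indeed, each component is free for infinitely many $j$, so the first inequality would force the limit to be $(\hat x,\hat x)$. The second would then contradict (4.4).

**Step 4. A polygonal path.** Choose orthonormal coordinates in $R^{2n}$ in which $L^\perp\times L^\perp$ is the space $R^d$ of the first $d$ coordinates. Then $\partial_i\mathcal E=X_i$ for $i\le d$. Call an oriented segment *descending* if the derivative of $\mathcal E$ in its direction is negative at each of its points.

On our path $\mathcal E>\inf\mathcal E$, so $\nabla\mathcal E\ne0$. Each point of the path thus has arbitrarily small neighborhoods which a $C^1$ chart, with first coordinate $\mathcal E$, maps onto an open cube. Two points of such a neighborhood with different values of $\mathcal E$ are joined in it by a $C^1$ arc along which $\mathcal E$ has constant negative derivative. A sufficiently fine inscribed polygon has descending edges.

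Cover the part of the path over $[j,j+1]$ by finitely many such neighborhoods, on each of which $\nabla\mathcal E$ varies by at most $1/j$. We obtain an infinite polygon in $U\times U$ with descending edges. The marked points are among its vertices, and $\nabla\mathcal E\to0$ along it.

Descent is an open condition on the endpoints of an edge. Perturb the vertices so that no edge vector has a zero coordinate. Make the perturbations so small that the resulting changes of $X$ and $\mathcal E$ along the polygon tend to zero.

Finally, subdivide the edges, and denote the vertices by $\zeta_0,\zeta_1,\dots$. Let $\omega_\nu$ be the unit direction of $[\zeta_\nu,\zeta_{\nu+1}]$, and let $b_\nu=\nabla\mathcal E(\zeta_\nu)$. By uniform continuity on each original edge, we can ensure that

$$\|\nabla\mathcal E(\zeta)-b_\nu\|<\tfrac12|\langle b_\nu,\omega_\nu\rangle|\min_i|(\omega_\nu)_i|\quad\text{for } \zeta\in[\zeta_\nu,\zeta_{\nu+1}]. \tag{4.7}$$

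We have $b_\nu\to0$ and $\mathcal E(\zeta_\nu)>\rho_0$. In cases (i) and (ii), the sequence $\{X(\zeta_\nu)\}$ does not converge. Put $M=\sup_\nu\|b_\nu\|$.

**Step 5. The interpolation data.** Divide the $\nu$-th edge into equal increments $\Delta=\Delta^\nu$. Each increment will take one cycle of the algorithm. We suppress $\nu$ and put
$$P_i=(\Delta_1,\dots,\Delta_i,0,\dots,0)\quad(0\le i\le d),\qquad \lambda=-\frac{\langle b,\Delta\rangle}{2\|\Delta\|^2}>0,$$
$$\alpha(p)=-\langle b,p\rangle+\lambda\big(\|p-\Delta\|^2-\|\Delta\|^2\big),\qquad \beta(p)=\lambda\|p\|^2.$$
Then $\alpha(0)=\beta(0)$ and $\alpha(\Delta)=\beta(\Delta)$. The right side of (4.7) equals $\lambda\min_i|\Delta_i|$.

For the increment beginning at $\zeta$, put $\xi^i=X(\zeta+P_i)$ in cases (i) and (iii), and $\xi^i=X(\zeta)+P_i$ in case (ii). By (4.7), we can take $\Delta$ so short that all these points are defined and

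$$|\xi^i_i-b_i|<\lambda|\Delta_i|\quad(1\le i\le d),\qquad 10M\|\Delta\|<16^{-\nu-1}. \tag{4.8}$$

Assign four consecutive *phases* to each increment, and number all phases $j=0,1,2,\dots$. Choose a strictly decreasing sequence $\{r_j\}$ with $4^{-\nu}<r_j<2\cdot4^{-\nu}$ whenever phase $j$ belongs to edge $\nu$. Let $u_0,\dots,u_3$ be the standard basis of $R^4$, and let $u_{j+4}=-u_j$. Define
$$m_j=r_ju_j+r_{j+1}u_{j+1}+r_{j+2}u_{j+2},\qquad c_j=m_j+r_{j+3}u_{j+3}.$$
The vectors $c_j$ serve as a clock. The difference $c_j-c_{j-1}$ is parallel to $u_{j+3}$, and $m_j$ is orthogonal to $u_{j+3}$.

Each phase has an ordered list of points $p$ and a function $\chi$:

| $j \bmod 4$ | points $p$ | $\chi$ |
|---|---|---|
| 0 | $P_0,P_1,\dots,P_d$ | $\alpha$ |
| 1 | $\Delta$ | $\alpha$ |
| 2 | $\Delta-P_0,\ \Delta-P_1,\dots,\Delta-P_d$ | $\beta$ |
| 3 | $0$ | $\beta$ |

To a point $p$ of phase $j$ we attach the datum
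$$q=(p,c_j),\qquad q^*=(w,2m_j),\qquad t=\chi(p)+\|m_j\|^2.$$
Here $w=\nabla\chi(p)$, with one exception. If $j\equiv0$ and $p=P_i$ with $i\ge1$, we replace the $i$-th coordinate $-b_i$ of this gradient by $-\xi^i_i$.

Since $\lambda\|\Delta\|\le\|b\|/2$, we have

$$\|p\|\le\|\Delta\|,\qquad|\chi(p)|\le2M\|\Delta\|,\qquad\|w\|\le3\|b\|. \tag{4.9}$$

In particular, the data tend to zero.

**Step 6. Verification of (4.1).** Take a datum from phase $j$, and a different one, marked by tildes, from phase $k$. Let $T(p)=\tilde\chi(\tilde p)+\langle\tilde w,p-\tilde p\rangle$. Since $\langle m_k,c_k\rangle=\|m_k\|^2$,

$$t-\tilde t-\langle\tilde q^*,q-\tilde q\rangle=\delta_{jk}+\chi(p)-T(p),\qquad\text{where } \delta_{jk}=\|c_j-m_k\|^2-r_{j+3}^2. \tag{4.10}$$

We claim that

$$\delta_{jk}\ge(r_j-r_k)^2\ \text{ always},\qquad \delta_{jk}\ge r_{j+3}^2\ \text{ if } k-j\equiv2,3\pmod4. \tag{4.11}$$

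The coordinates of $c_j$ have moduli between $r_{j+3}$ and $r_j$. Those of $m_k$ have moduli at most $r_k$, and exactly one of them is zero. That zero coordinate contributes at least $r_{j+3}^2$ to $\|c_j-m_k\|^2$. If $k-j\equiv2,3\pmod 4$, the two vectors have opposite signs in another coordinate. This proves the second estimate.

For the first estimate, use the coordinate along $u_k$ if $k\le j$. If $k>j$, use the coordinate along $u_j$, unless $m_k$ vanishes there. In that remaining case, the coordinates along $u_j$ and $u_{j+3}$ give
$$\delta_{jk}\ge r_j^2-r_{j+3}^2+(r_{j+3}-r_k)_+^2\ge(r_j-r_k)^2,$$
because $s^2-(s-r_k)_+^2$ is nondecreasing for $s\ge0$. This proves (4.11).

Suppose now that the two phases belong to the same edge and that $k-j\equiv0,1\pmod4$. Then $\chi(p)=\tilde\chi(p)$, since either the two functions coincide or $p\in\{0,\Delta\}$. If $\tilde w$ is an unmodified gradient, then $\chi(p)-T(p)=\lambda\|p-\tilde p\|^2$. Otherwise $\tilde p=P_i$ and $p=P_l$ for some $i,l$, and
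$$\chi(p)-T(p)=\lambda\|P_l-P_i\|^2-(b_i-\xi^i_i)(P_l-P_i)_i.$$
The last factor is $0$ or $-\Delta_i$, so by (4.8) this is positive for $l\ne i$. In both situations $\chi(p)\ge T(p)$, strictly if $p\ne\tilde p$. Since $\delta_{jk}>0$ for $j\ne k$, the quantity (4.10) is positive.

For any other pair of phases, let $\nu$ be the smaller of their edge numbers. Then (4.11) gives $\delta_{jk}\ge16^{-\nu-1}$. On the other hand, (4.8) and (4.9) give
$$|\chi(p)-T(p)|\le5M(\|\Delta\|+\|\tilde\Delta\|)<16^{-\nu-1}.$$
So (4.10) is again positive.

Finally, for a datum on edge $\nu$, both $t$ and $\langle q^*,q\rangle-t$ are at least $\|m_j\|^2-5M\|\Delta\|$. This is positive because $\|m_j\|^2>16^{-\nu}$. These are the two inequalities (4.1) which involve the index $\infty$.

Lemma 4.2 now provides an everywhere finite admissible $g$ on $R^d\times R^4$ such that $\nabla g(w,2m_j)=(p,c_j)$ for every datum.

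**Step 7. The iterates.** Denote the variables by $(\xi,w,v)\in R^{2n}\times R^d\times R^4$, and let $F$ be the function named in the theorem. Consider the hyperplanes
$$H_i=\{\xi_i+w_i=0\},\qquad H'_i=\{w_i=0\}\quad(1\le i\le d),\qquad Y_l=\{\langle u_l,v\rangle=0\}\quad(0\le l\le3).$$
Use them cyclically in the order
$$H_1,\dots,H_d,\ Y_0,\ Y_1,\ H'_1,\dots,H'_d,\ Y_2,\ Y_3.$$
In case (ii), put $C\times C\times R^{d+4}$ at the head of this list. Each constraint meets $\operatorname{int}(\operatorname{dom}F)$, and the point $((\hat x,\hat x),0,0)$ is feasible. So the problem is consistent.

Start with $(w,v)$ equal to the first vector $q^*$. In cases (i) and (iii), start with $\xi=X(\zeta_0)$. In case (ii), start with $\xi=(y,y)+\zeta_0$.

We claim that the hyperplane steps take $(w,v)$ through the vectors $q^*$ in order, and that $\xi=X(\zeta)$ just before the $H_1$-step of the increment beginning at $\zeta$. This follows by induction from the description of a row-action step in Section 2.

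- In the $H_i$-step, $\xi$ becomes $\xi^i$ and $p$ becomes $P_i$. The gradient of $F$ changes by $\Delta_i$ in the coordinates $\xi_i$ and $w_i$, and in no others. This change is normal to $H_i$, and the new point lies in $H_i$ because $w_i=-\xi^i_i$.
- In the $H'_i$-step, the gradient changes only in the coordinate $w_i$. The new point has $w_i=\partial_i\beta(\Delta-P_i)=0$.
- In the passage from phase $j-1$ to phase $j$, the vectors $\xi$ and $p$ are unchanged. The gradient changes by $c_j-c_{j-1}$, which is parallel to $u_{j+3}$, and the new vector $v=2m_j$ is orthogonal to $u_{j+3}$. This is the step for $Y_l$ with $l\equiv j+3\pmod4$.

In cases (i) and (iii), the cycle ends with $\xi=X(\zeta+\Delta)$, as required. In case (ii), let $a$ be the $\xi$-part of the correction vector of the additional constraint. Its own step preserves $\xi+a$ and $(w,v)$, and the hyperplane steps of a cycle add $\Delta$ to $\xi+a$. Hence $\xi+a=(y,y)+\zeta$ at the start of each cycle. The first step of the cycle projects this point onto $C\times C$, which gives $X(\zeta)$. This proves the claim.

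Thus $\{X(\zeta_\nu)\}$ is a subsequence of the $\xi$-parts of the iterates. By Step 4, this proves (i) and (ii).

In case (iii) the only feasible point is $0$, and all the $s_i^k$ vanish there because the constraints are hyperplanes. By (2.3), the optimal value exceeds $\varphi_k$ by the distance $D_F(0,\cdot)$ evaluated at the $k$-th iterate. When $\xi=X(\zeta_\nu)$, this distance is at least $\mathcal E(\zeta_\nu)>\rho_0$. Since $\{\varphi_k\}$ is increasing, (iii) follows. □

We can now state the characterization. Following [15], call $\{x^k\}\subset\operatorname{int}K$ a *Fejér sequence* for $f$ if there is a nonempty closed convex set $Z\subseteq K$ which contains all its cluster points and is such that $D_f(y,x^k)$ has a finite limit for each $y\in Z$.

**Theorem 4.3.** *For an admissible function $f$ with domain $K$, the following are equivalent.*

(a) *$K$ has the parallelogram property.*

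(b) *If $x^k\in\operatorname{int}K$, $x^k\to x$, $y\in K\setminus\{x\}$ and $\{D_f(y,x^k)\}$ is bounded, then*
$$\liminf_{k\to\infty}\,[D_f(y,x^k)-D_f(x,x^k)]>0.$$

(c) *Every Fejér sequence for $f\oplus f$ converges.*

(d) *Let $F$ be any finite direct sum of copies of $f$ and of admissible functions satisfying* **D3**. *Then Algorithm* 2.1 *for $F$ converges to the solution of every consistent problem in which each $C_i$ is polyhedral or has a feasible point in its relative interior.*

(e) *For every everywhere finite admissible $g$, Bregman's cyclic method for $f\oplus f\oplus g$ produces a convergent sequence on every consistent problem whose constraints are hyperplanes.*

**Proof.** Lemma 2.4 shows that (a) implies (b). By Proposition 2.3, (a) also gives (b) for $f\oplus f$. A Fejér sequence for $f\oplus f$ is bounded by **A3**. If it had two cluster points $x\ne y$, the limit of $D_{f\oplus f}(y,x^k)-D_{f\oplus f}(x,x^k)$ would be both positive and negative. Thus (a) implies (c). This is Opial's argument [14].

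Suppose that (a) fails, and use the objects of Steps 1 and 2 in case (i) above. For $u\in L\cap K$ and $z\in U$,
$$D_f(u,x(z))=h(u)-h(\hat x)+e(z).$$
We have $x(z_j)\to x'$, $e(z_j)\to\rho$ and $h(\hat x)<h(x')$. So (b) fails, with $\hat x$ in the role of $y$.

Next choose $z'_j\in U$ with $e(z'_j)\to0$. Then $x(z'_j)\to\hat x$, by **A3** and (4.2). Interlace the pairs $(x(z_j),x(z'_j))$ and $(x(z'_j),x(z_j))$. By the last display, the result is a Fejér sequence for $f\oplus f$, with $Z=(L\cap K)^2$. It has two cluster points, so (c) fails. Hence (a), (b) and (c) are equivalent.

By (2.1), every admissible function satisfying **D3** has property (b), and so its domain has the parallelogram property. Therefore (a) implies (d), by Proposition 2.3 and Theorem 3.1. Clearly (d) implies (e). Finally, (e) implies (a) by Theorem 4.1(i). □

**Corollary 4.4.** *Consider the classes of admissible functions which contain all those satisfying* **D3**, *are closed under direct sums, and make Bregman's cyclic method converge on all consistent problems with hyperplane constraints. There is a largest such class. It consists of the admissible functions whose domains have the parallelogram property.*

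## 5. Comparisons and interpretation

Theorem 3.1 contains [8, Theorem 3.1] and weakens three of its hypotheses. The axiom **D3** and the polyhedrality of the exempted constraints are both replaced by the parallelogram property, and almost cyclic control is replaced by repetitive control. For linear constraints, repetitive control was treated by Kiwiel [13].

For example, let $f$ be a direct sum of negative Shannon entropies and of functions $-\sqrt{1-\|x\|^2}$ on balls. Let each $C_i$ be defined by finitely many convex polynomial inequalities. Then consistency alone ensures convergence to the solution. The sets may be tangent to one another, and the whole feasible set may lie on the boundary of the domain.

For the function $-\sqrt{1-\|x\|^2}$ on a disc, Theorem 3.1 applies to the problem produced by Theorem 4.1(iii). In that problem the iterates converge to the solution although the dual values do not approach the optimal value. So Theorem 3.1 cannot be obtained by proving that dual ascent closes the duality gap.

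The theorem of Bauschke and Lewis [4] is not contained in ours. It allows arbitrary closed convex constraints, at the price of an interior feasible point and second-order assumptions on $f$. Theorem 4.1(ii) shows what happens when those assumptions are dropped. Any class of sets which is closed under products, contains the polyhedra, and can be exempted from the relative interior condition in [8] consists of sets with the parallelogram property.

The authors of [8] interpret the algorithm as replacing each set by a supporting half-space. Lemma 2.4 fits this picture. For a polyhedron, a hyperplane which supports it sufficiently near $x$ passes through $x$. Under the parallelogram property such a hyperplane may miss $x$, but its distance from $x$ is at most $1+o(1)$ times its distance from any other fixed point of the set. This comparison is all that the proof needs.

The closest geometric notion known to us is property (P), which goes back to Brown [9]. It requires that, for $x,y\in S$, there be $t>0$ with $z+t(y-x)\in S$ for all $z\in S$ near $x$. Reif [16] characterized (P) through the openness of affine maps, and Weis [19] showed that such openness governs the continuity of maximum-entropy inference.

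Property (P) implies (1.1). Indeed, the supremum of the possible values of $t$ is at least $1$, since otherwise (P) at the corresponding point of $[x,y]$ would increase it. The point in (1.1) then lies between $x+\theta(y-x)$ and $z+\theta(y-x)$, both of which belong to $S$. The converse is false.

**Example 5.1.** Consider the convex set
$$S=\Big\{(s,t,u)\ \Big|\ 0\le u\le1,\ \ t\ge s^2+\frac{s^4}{2-u}\Big\}.$$
For $s\ne0$, the point $(s,s^2+s^4/2,0)$ cannot be moved in the direction $(0,0,1)$ within $S$. Hence (P) fails at the origin.

The bounds on $u$ are polyhedral, so (1.1) needs checking only when $[x,y]$ is a segment in the curved part of the boundary. On such a segment $s=t=0$. For $z=(s,t,u)\in S$ with $s$ small, we have $\theta t\ge\theta s^2\ge(\theta s)^2+(\theta s)^4$. This gives (1.1).

By Proposition 2.3(iii), the positive semidefinite cone of order at least two lacks the parallelogram property. The failure of **D3** in the matrix setting was observed by Bauschke and Borwein [2, Example 7.29]. Theorem 4.3 shows that no admissible function on this cone has any of the properties (b)–(e).

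Our divergence results use two copies of the given function or set, together with an auxiliary function $g$ which depends on it. They do not assert that the algorithm diverges for $f$ alone whenever its domain lacks the parallelogram property. Theorem 3.1 and the equivalence of (a) and (b) involve no auxiliary variables.
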